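\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cf}{\sigma_{\mathit{CF2}}}
\newcommand{\Open}{\mathit{Open}}
\newcommand{\Att}{\mathit{Attacks}}

\title{Weak Reference Independence in Finite Argumentation Frameworks: A Proof by One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An argumentation semantics is \emph{weakly reference independent} if adding arguments to a framework, without changing the attacks among the old ones, can eliminate an extension only when some added argument belongs to an extension of the larger framework.
Kampik and Nieves classify eleven semantics on finite frameworks with respect to this principle: naive and CF2 semantics satisfy it, and the other nine do not.
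In this paper, we give a short, self-contained proof of the classification.
The one case that takes work is CF2 semantics, where the original proof rests on an intermediate claim that fails as stated.
We define the arguments that a conflict-free set leaves \emph{open} and show, in one induction, that a CF2 extension leaves no argument open, whereas every other conflict-free set leaves open a member of some CF2 extension.
Weak reference independence follows at once, with no comparison between the strongly connected components of the two frameworks.
\end{abstract}

\section{Introduction}
In abstract argumentation~\cite{dung}, a semantics assigns to a graph of arguments and attacks the sets of arguments that can be accepted together, its \emph{extensions}.
An agent that has committed to an extension may later learn of further arguments.
Drawing on the economic theory of rational choice, Kampik and Nieves~\cite{kn} ask that the agent be able to keep its extension unless one of the new arguments can be accepted.
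They call this principle \emph{weak reference independence}.
Their main result is that, among eleven established semantics on finite frameworks, it holds exactly for naive and CF2 semantics.

Small counter-examples settle the negative cases, and the naive case is immediate.
CF2 semantics, however, is defined by a recursion over strongly connected components (SCCs), and new arguments can change the components at every level of the recursion.
Let us illustrate this.

\begin{example}\label{ex:main}
The framework $AF=(\{a,b\},\{\})$ has the single CF2 extension $\{a,b\}$. We expand it to
\[
AF'=(\{a,b,c,d\},\{(a,c),(b,c),(c,d),(d,b)\}).
\]
The component $\{b\}$ is absorbed into the cycle $\{b,c,d\}$.
Accepting $a$ removes $c$ from this cycle, and the remainder falls apart into $\{d\}$ and $\{b\}$.
As $d$ attacks $b$, the only CF2 extension of $AF'$ is $\{a,d\}$.
The old extension is lost, but the new argument $d$ is accepted, as the principle demands.
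\end{example}

We avoid tracking such mergers and splits by imitating the naive case.
There, a conflict-free set fails to be an extension precisely when some argument can be added to it.
Such an argument belongs to an extension, and it must be new if the set was an extension before.
This paper contributes the following, for finite frameworks:
\begin{enumerate}
\item It introduces \emph{open} arguments, which play for CF2 semantics the role that addable arguments play for naive semantics (Proposition~\ref{prop:open}).
\item It derives the whole classification of~\cite[Propositions 8--12]{kn}, including the skeptical reasoning modes, from the definitions alone (Theorem~\ref{thm:main}). Self-attacks and any finite number of new arguments are allowed.
\end{enumerate}

Section~\ref{sec:background} fixes the definitions and Section~\ref{sec:open} contains the induction.
Section~\ref{sec:main} states and proves the classification.
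Section~\ref{sec:related} compares the proof with earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Theoretical Background}\label{sec:background}

\subsection{Frameworks and Semantics}
An \emph{argumentation framework} $AF=(AR,\Att)$ consists of a finite set $AR$ and a relation $\Att\subseteq AR\times AR$.
A set \emph{attacks} an argument if one of its members does.
A set is \emph{conflict-free} if it attacks none of its members, and it \emph{defends} an argument if it attacks all attackers of that argument.
It is \emph{admissible} if it is conflict-free and defends all its members.
Its \emph{range} consists of its members and the arguments it attacks.
Below, ``maximal'', ``least'' and ``greatest'' refer to set inclusion.

\begin{definition}[Extensions; see~\cite{dung,handbook}]
A \emph{complete} extension is an admissible set that contains every argument it defends, and the \emph{grounded} extension is the least complete one.
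A \emph{preferred} extension is a maximal admissible set, a \emph{stable} extension is an admissible set with range $AR$, and a \emph{semi-stable} extension is a complete extension whose range is maximal among complete extensions.
The \emph{ideal} (respectively, \emph{eager}) extension is the greatest admissible set contained in all preferred (respectively, semi-stable) extensions.
A \emph{naive} extension is a maximal conflict-free set, and a \emph{stage} extension is a conflict-free set whose range is maximal among conflict-free sets.
\end{definition}

We write $\sigma(AF)$ for the set of extensions under the semantics $\sigma$.
The \emph{skeptical mode} $\sigma^{\cap}$ returns the intersection of these as its only extension, and returns no extension if $\sigma(AF)$ is empty.

Within a given framework, we identify a set $X$ of arguments with the framework $(X,\Att\cap(X\times X))$ and write $\sigma(X)$ accordingly.
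A set is \emph{strongly connected} if it is non-empty and each of its members reaches every other one along attacks inside the set.
In particular, singletons are strongly connected.
The \emph{SCCs} of $X$ are its maximal strongly connected subsets.
They partition $X$ and have a \emph{topological order}, in which every attack between different SCCs leads from an earlier to a later one.
For $E\subseteq X$ and an SCC $S$ of $X$, we put
\[
S_E=\{a\in S\mid E\setminus S\text{ does not attack }a\}.
\]
This is the set called $UP(S,E)$ in~\cite{bgg,kn}.
It depends only on the part of $E$ that lies in the SCCs before $S$.

\begin{definition}[CF2 and Stage2 Extensions~\cite{bgg,dg}]
If $X$ is strongly connected, $\cf(X)$ consists of the naive extensions of $X$.
Otherwise, it consists of the sets $E\subseteq X$ such that
\begin{equation}\label{eq:rec}
E\cap S\in\cf(S_E)\quad\text{for every SCC $S$ of $X$}.
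\end{equation}
Stage2 semantics is given by the same recursion with stage extensions in place of naive ones.
\end{definition}

The empty framework has no SCCs, so its only extension is $\emptyset$.
Let us also recall why CF2 extensions are conflict-free: in~\eqref{eq:rec}, each $E\cap S$ is conflict-free by recursion, and no member of it is attacked by $E\setminus S$, since it lies in $S_E$.

\subsection{Expansions and Reference Independence}

\begin{definition}[Normal Expansion~\cite{bb}]
$AF'=(AR',\Att')$ is a \emph{normal expansion} of $AF=(AR,\Att)$, written $AF\preceq_N AF'$, iff $AR\subseteq AR'$ and $\Att=\Att'\cap(AR\times AR)$.
\end{definition}

\begin{definition}[Weak Reference Independence~\cite{kn}]
A semantics $\sigma$ is \emph{weakly reference independent} iff, whenever $AF=(AR,\Att)\preceq_N AF'$ and $E\in\sigma(AF)$, there is an $E'\in\sigma(AF')$ with $E'\not\subseteq AR$ or $E'=E$.
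\end{definition}

\section{Open Arguments and CF2 Semantics}\label{sec:open}
All sets in this section are sets of arguments of one finite framework.

\begin{definition}[Cells and Open Arguments]
Let $E$ be conflict-free.
An \emph{$E$-cell} is a strongly connected set $L$ such that
\begin{itemize}
\item $E\cap L$ is a naive extension of $L$, and
\item $E\setminus L$ attacks no member of $L$.
\end{itemize}
For $X\supseteq E$, an argument $a\in X$ is \emph{open} for $E$ in $X$ iff $E$ does not attack $a$ and no $E$-cell $L\subseteq X$ contains $a$.
We denote the set of these arguments by $\Open(X,E)$.
\end{definition}

In words, $E$ settles an argument either by attacking it or by making a maximal choice in a strongly connected set around it, undisturbed by the rest of $E$.
The remaining arguments are open.
A cell need not be an SCC, so it remains a cell when $X$ grows.
In the expanded framework of Example~\ref{ex:main}, the set $E=\{a,b\}$ has the cells $\{a\}$ and $\{b\}$, attacks $c$, and leaves $d$ open.

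\begin{proposition}[Open Arguments and CF2 Extensions]\label{prop:open}
Let $E\subseteq X$ be conflict-free.
\begin{enumerate}
\item[(i)] If $E\in\cf(X)$, then $\Open(X,E)=\emptyset$.
\item[(ii)] If $E\notin\cf(X)$, then some $E'\in\cf(X)$ contains a member of $\Open(X,E)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $|X|$.

\medskip\noindent\textbf{Case 1: $X$ is strongly connected.}
If $E$ is a naive extension of $X$, then $X$ is an $E$-cell, so nothing is open.
Otherwise, take a naive extension $E'\supsetneq E$ and an argument $a\in E'\setminus E$.
Then $E$ does not attack $a$.
No $E$-cell $L$ contains $a$, because $a$ could be added to $E\cap L$ without a conflict.
Hence $a$ is open.

\medskip\noindent\textbf{Case 2: $X$ is not strongly connected.}
For every SCC $S$ of $X$ we have $|S_E|<|X|$, and $E\cap S\subseteq S_E$ because $E$ is conflict-free.
\begin{enumerate}
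\item An argument of $S$ is not attacked by $E$ iff it lies in $S_E$ and is not attacked by $E\cap S$.
Likewise, a set $L\subseteq S$ is an $E$-cell iff it is contained in $S_E$ and is an $(E\cap S)$-cell, since $E\setminus L=(E\setminus S)\cup((E\cap S)\setminus L)$.
Every strongly connected subset of $X$ that meets $S$ is contained in $S$.
Therefore,
\begin{equation}\label{eq:open}
\Open(X,E)\cap S=\Open(S_E,E\cap S).
\end{equation}

\item If $E\in\cf(X)$, then by~\eqref{eq:rec} and the induction hypothesis, the right-hand side of~\eqref{eq:open} is empty for every $S$. This gives (i).

\item If $E\notin\cf(X)$, let $S$ be the first SCC, in a topological order, at which~\eqref{eq:rec} fails.
By the induction hypothesis and~\eqref{eq:open}, some $H\in\cf(S_E)$ contains a member of $\Open(X,E)$.
Let $E'$ agree with $E$ before $S$ and with $H$ on $S$.
On each later SCC $T$ in turn, let $E'\cap T$ be any CF2 extension of $T_{E'}$, a set that the earlier choices determine.
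Such an extension exists: either $\emptyset$ is one, or the induction hypothesis~(ii), applied to $\emptyset\subseteq T_{E'}$, supplies one.
Then $E'$ satisfies~\eqref{eq:rec} and contains $H$. This gives (ii).\qedhere
\end{enumerate}
\end{proof}

\section{Reference Independence of Argumentation Semantics}\label{sec:main}
We can now prove the classification.

\begin{theorem}[Classification of Kampik and Nieves~\cite{kn}]\label{thm:main}
On finite argumentation frameworks, the following statements hold.
\begin{enumerate}
\item[(a)] Naive semantics is weakly reference independent.
\item[(b)] Complete, grounded, preferred, stable, semi-stable, ideal, eager, stage and stage2 semantics are not weakly reference independent. Neither are their skeptical modes, nor those of naive and CF2 semantics.
\item[(c)] CF2 semantics is weakly reference independent.
\end{enumerate}
\end{theorem}

\begin{proof}
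In (a) and (c), let $AF=(AR,\Att)\preceq_N AF'=(AR',\Att')$, and let $E$ be an extension of $AF$.
We work in $AF'$, where the set $AR$ represents $AF$ and $E$ is conflict-free.

\medskip\noindent(a)
Enlarge $E$ to a naive extension $E'$ of $AR'$.
If $E'\subseteq AR$, then $E'=E$ by the maximality of $E$.

\medskip\noindent(b)
Two expansions suffice, both of which occur in~\cite[Section 6.1]{kn}. The first is
\[
(\{a\},\{\})\;\preceq_N\;(\{a,b,c\},\{(a,b),(b,c),(c,a)\}).
\]
On the left, every semantics under consideration has the single extension $\{a\}$.
On the right, only $\emptyset$ is admissible.
This refutes the principle for the first seven semantics in (b) and their skeptical modes.
The naive, stage, stage2 and CF2 extensions on the right are $\{a\}$, $\{b\}$ and $\{c\}$.
Their intersection is empty, which refutes the principle for the other four skeptical modes.

The second expansion is
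\[
(\{a,b\},\{(a,b),(b,a)\})\;\preceq_N\;(\{a,b,c\},\{(a,b),(b,a),(b,c),(c,a),(c,c)\}).
\]
Both frameworks are strongly connected, so stage and stage2 semantics agree on them.
On the left, $\{a\}$ is a stage extension.
On the right, $\{b\}$ is the only conflict-free set whose range contains all arguments, and hence the only stage extension.
It differs from $\{a\}$ and contains no new argument.

\medskip\noindent(c)
If $E\in\cf(AR')$, take $E'=E$.
Otherwise, Proposition~\ref{prop:open}(ii) gives an $E'\in\cf(AR')$ that contains some $a\in\Open(AR',E)$.
By Proposition~\ref{prop:open}(i), every argument of $AR$ is attacked by $E$ or lies in an $E$-cell $L\subseteq AR\subseteq AR'$.
Hence $a\notin AR$, and so $E'\not\subseteq AR$.
\end{proof}

Let us note that the proof of (c) gives slightly more than the principle asks for: if $E$ is lost, the accepted new argument can be chosen among those that $E$ does not attack.

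\section{Related Work: CF2 Semantics under Changing Components}\label{sec:related}
The principle, the classification and the counter-examples are due to Kampik and Nieves~\cite{kn}, who continue the study of the principle with Gabbay in~\cite{kng}.
Our comparison is with the proof of Proposition~12 in the arXiv version of~\cite{kn}.
That proof is brief, but its first step contains the whole difficulty.
Citing only the naive case and the definition of CF2 semantics, it asserts that $E'$ can be chosen as follows: if $E$ and $E'$ differ on an SCC of $AF$, then an attack sequence in $AF'$ leads from a new member of $E'$ to a member of $E$ in that SCC, and no attack sequence leads back.
Example~\ref{ex:main} shows that this can fail.
There, $E'=\{a,d\}$ is the only choice, it differs from $E$ on $\{b\}$, and its only new member $d$ is reached from $b$ along $\langle b,c,d\rangle$.
If the last condition is dropped, the assertion still has weak reference independence as an immediate consequence and still needs a proof.
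Proposition~\ref{prop:open} takes the place of this step.

The closest detailed argument that we know of is that of Cramer and van der Torre~\cite[Theorem 1 and Lemma 3]{ct}.
They show that deleting an argument that every extension attacks leaves the extensions unchanged, for the variant of CF2 semantics that first discards all self-attacking arguments.
Their proof compares the SCCs before and after the deletion through nested case distinctions, and they identify the splitting of an SCC as its main difficulty.
CF2 semantics itself does not have their property~\cite[Theorem 2]{ct}.
In our proof no such comparison arises.
The induction concerns one framework, and the two frameworks meet only in the inclusion $L\subseteq AR\subseteq AR'$.

By Proposition~\ref{prop:open}, the CF2 extensions are exactly the conflict-free sets that leave nothing open.
This is close to the characterization of Gaggl and Woltran~\cite{gw}, who remove a least fixed point of recursively defeated arguments and test for naive extensions in the remaining components.
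Andrews and San Mauro~\cite{as} give an equivalent description, in which the component of each argument is shrunk until the argument is removed or the component stabilizes.
For a CF2 extension $E$, the components that survive these procedures are $E$-cells, so the idea of testing maximality on such sets belongs to these works.
We admit \emph{all} cells, whether or not a procedure produces them.
This removes the fixed point construction and makes cells persist under normal expansions by definition.
Building an extension along a topological order is the standard technique of Baroni, Giacomin and Guida~\cite{bgg}.

\section{Conclusion and Future Work}\label{sec:conclusion}
On finite frameworks, CF2 and naive semantics are weakly reference independent for the same reason.
If a conflict-free set is not an extension, a member of some extension witnesses this, and an argument that was not a witness before a normal expansion cannot become one.
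A natural next step is to look for such witnesses in other semantics built on maximal conflict-free sets, for example SCF2 semantics~\cite{ct}.

\end{document}
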